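\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{\textbf{A Directional Central Limit Theorem\\ for Copulas with Full Support}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The directional multivariate value at risk (VaR) examines a vector of losses after rotating it, and a rotation mixes the marginals with the copula. We study what remains of the marginals when this is repeated: they are joined by a copula $C$, the vector is rotated, and the new marginals are joined by $C$ again. For the independence copula, the central limit theorem describes the outcome. We show that independence is not needed.

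Let $C$ have full support, let the rotation send no proper coordinate subspace onto a coordinate subspace, and let the initial marginals be centered with finite variances. Then the marginals converge in distribution. Either the limit is always zero, or every nonzero start converges to a positive multiple of one law, determined by the copula and the rotation. The latter occurs, with no loss of variance, if $C$ has no tail dependence or sufficiently weak tail dependence. The limiting directional VaR then depends on the initial marginals only through their total variance. If $C$ has a density bounded away from zero and infinity, the limit is absolutely continuous, and the convergence is geometric under a third moment condition. The initial marginals are also forgotten when the copula and the rotation vary within a compact family of such pairs with uniformly weak tail dependence.
\end{abstract}

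\section{Introduction}

Torres, Lillo and Laniado \cite{tll} measure the risk of a vector of losses $\X$ in a direction $\mathbf{u}$. They transform $\X$ by an orthogonal matrix $R_{\mathbf{u}}$ and look for an orthant of prescribed probability in the new coordinates. One of their aims is to express the resulting \textit{VaR} through the copula of $\X$. They achieve this for uniform marginals, and they note that the rotated vector has a different dependence structure. In general the copula cannot determine the \textit{VaR}, because Sklar's theorem leaves the marginals free. This separation of marginals and dependence is the main attraction of copula models, and it has also been criticized \cite{mikosch}. It raises two questions. Once rotations are allowed, does a copula single out marginals of its own? And do all other marginals eventually cease to matter?

For the independence copula both answers are classical. P\'olya \cite{polya} showed that, among laws with finite variance, only the centered normal laws are reproduced by $(X_1+X_2)/\sqrt2$. The central limit theorem says that repeating this operation erases every feature of a centered law except its variance.

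The same operation makes sense for any copula: join $n$ marginals by $C$, rotate, and keep the $n$ new marginals. Imposing a copula on given marginals is the reordering step of Iman and Conover \cite{iman}. Insurers alternate this step with linear operations in hierarchical risk aggregation \cite{arbenz}; Gaussian aggregation trees are solved, and others are simulated, in \cite{bruneton}. Limit theorems for weakly dependent sums do not apply, since the dependence is imposed afresh at every scale. Indeed, the limit need not be normal.

In this paper we prove that the recursion converges for every copula with full support, every indecomposable orthogonal matrix and all centered marginals with finite variance (Theorem \ref{th:clt}). Up to scale there is at most one nonzero limit, and it exists under weak tail dependence. It plays for $C$ the role that the normal law plays for independence. The copula need not be symmetric, have a density or be close to independence. For copula densities bounded away from zero and infinity, we also show that the limit has a density and is approached geometrically from any start with finite third moments (Theorems \ref{th:ac} and \ref{th:rate}). Theorem \ref{th:robust} treats copulas and directions that change from step to step. We know of no earlier existence, uniqueness or convergence theorem for this recursion with a general copula.

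The closest earlier work concerns independent summands. The quadratic Wasserstein distance was used for the central limit theorem by Mallows \cite{mallows} and Tanaka \cite{tanaka}, and recently for independent component analysis in \cite{jha}. An alternative between a nonzero fixed point and collapse is familiar from cascades and smoothing transforms \cite{kp,dl}. We also use the observation that two laws with a common copula are optimally coupled coordinate by coordinate \cite{crt,aj}. The algorithm of \cite{pitie} is complementary to our recursion, as it prescribes the marginals in rotated frames and keeps the copula. The main difficulty here is that no candidate for the limit is available and characteristic functions do not factorize.

Section 2 fixes the notation and defines the recursion. Section 3 states the limit theorem, and Section 4 deals with regularity and speed of convergence. Section 5 gives the consequences for the directional \textit{VaR} and for particular families of copulas. Section 6 studies robustness with respect to the initial marginals when the model varies, and Section 7 concludes. The proofs are collected in the Appendix.

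\section{Preliminaries}

Throughout, $n\geq2$ and $\mathbf{e}=n^{-1/2}[1,\dots,1]'$. For each unit vector $\mathbf{u}$ we fix an orthogonal matrix $R_{\mathbf{u}}$ with $R_{\mathbf{u}}\mathbf{u}=\mathbf{e}$, and we write $\mathfrak{C}^{\mathbf{u}}_{\mathbf{x}}=\{\mathbf{z}:R_{\mathbf{u}}(\mathbf{z}-\mathbf{x})\geq0\}$ for the oriented orthant. We state the risk measure of \cite{tll} in a form that needs no density.

\begin{Definition}\label{def:var}
For an integrable random vector $\X$ and $0<\alpha<1$,
\[
VaR^{\mathbf{u}}_\alpha(\X)=\E[\X]+\lambda\mathbf{u},\qquad
\lambda=\inf\{s:\Prob[\X\in\mathfrak{C}^{\mathbf{u}}_{\E[\X]+s\mathbf{u}}]\leq\alpha\}.
\]
Thus $\lambda$ is the $(1-\alpha)$-quantile of $G_{\mathbf{u}}(\X-\E[\X])$, where $G_{\mathbf{u}}(\mathbf{x})=\sqrt n\min_i[R_{\mathbf{u}}\mathbf{x}]_i$.
\end{Definition}

\begin{Definition}
An orthogonal matrix $R$ is \emph{indecomposable} if it maps no coordinate subspace, other than $\{0\}$ and $\R^n$, onto a coordinate subspace.
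\end{Definition}

We write $\rho=\max_{i,j}|R_{ji}|$, and $i\to j$ when $R_{ji}\neq0$. For a set $I$ of columns, $N(I)$ is the set of all $j$ such that $i\to j$ for some $i\in I$.

\begin{Lemma}\label{lem:matrix}
Let $R$ be indecomposable.
\begin{enumerate}[(i)]
\item $|N(I)|>|I|$ whenever $0<|I|<n$. In particular, the graph $i\to j$ is strongly connected.
\item Every row and column has at least two nonzero entries, and $\rho<1$.
\item For every splitting of the columns into two nonempty classes, some row has a nonzero entry in both.
\end{enumerate}
If $\sum_{i\in I}u_i^2\neq|I|/n$ whenever $0<|I|<n$, then every choice of $R_{\mathbf{u}}$ is indecomposable.
\end{Lemma}

Our results therefore apply to $R=R_{\mathbf{u}}$ for almost every direction, however $R_{\mathbf{u}}$ is chosen.

We describe marginals by their quantile functions. Let $\M$ be the cone of vectors $\q=(q_1,\dots,q_n)$ of nondecreasing functions in $L^2(0,1)$ with integral zero. Put
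\[
\langle\p,\q\rangle=\sum_i\int_0^1p_iq_i,\qquad
\|\q\|^2=\langle\q,\q\rangle,\qquad
\|\q\|_3^3=\sum_i\int_0^1|q_i|^3 .
\]
Then $\|\q\|^2$ is the total variance, and $\|\p-\q\|^2$ is the sum of the squared Wasserstein distances between the marginals. We write $\q^k\tod\q$ when all marginals converge in distribution, that is, when $\q^k\to\q$ almost everywhere. Centering is no restriction, since the recursion below simply rotates the mean.

\begin{Definition}\label{def:T}
Let $C$ be a copula, $\U$ a vector with distribution $C$, and $R$ an orthogonal matrix. For $\q\in\M$ put $\q(\U)=(q_1(U_1),\dots,q_n(U_n))'$. Then $\T\q=\T_{C,R}\,\q\in\M$ is the vector of marginal quantile functions of $R\,\q(\U)$.
\end{Definition}

We say that $C$ has \emph{full support} if it charges every open box in $[0,1]^n$. For square integrable variables $A$ and $B$ we set
\begin{equation}\label{eq:delta}
\delta(A,B)=\iint\min\{\Prob[A\leq s,B>t],\ \Prob[A>s,B\leq t]\}\,ds\,dt .
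\end{equation}
This quantity vanishes exactly when $A$ and $B$ are comonotonic.

\begin{Lemma}\label{lem:energy}
Let $\Delta(\p,\q)=\sum_j\delta([R\,\p(\U)]_j,[R\,\q(\U)]_j)$.
\begin{enumerate}[(i)]
\item $\T$ is positively homogeneous, $\|\T\q\|=\|\q\|$, and
\begin{equation}\label{eq:energy}
\langle\T\p,\T\q\rangle=\langle\p,\q\rangle+\Delta(\p,\q),\qquad
\|\T\p-\T\q\|^2=\|\p-\q\|^2-2\Delta(\p,\q).
\end{equation}
\item A norm-bounded sequence in $\M$ has a subsequence that converges to an element of $\M$, both in distribution and weakly in $L^2$. If the sequence is bounded in $\|\cdot\|_3$, this convergence also holds in norm.
\item For convergence in distribution, $\T_{C,R}\,\q$ is jointly continuous in $(C,R,\q)$, and $\Delta$ is lower semicontinuous in $(\p,\q)$.
\end{enumerate}
\end{Lemma}

\begin{Definition}\label{def:tail}
Let $J_t=[0,t]\cup[1-t,1]$. The pair $(C,R)$ has \emph{weak tail dependence} if there are $t_0>0$ and $\ell\geq0$ such that $\kappa:=\rho^{1/3}+\sqrt n\,\ell^{1/3}<1$ and
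\[
\sum_{i<k}\Prob[U_i\in J_t,\,U_k\in J_t]\leq\ell t\qquad\text{for }0\leq t\leq t_0 .
\]
\end{Definition}

If the sum is $o(t)$, we say that $C$ has no tail dependence, and the condition holds for every indecomposable $R$. This covers the nonsingular Gaussian copulas and all copulas with bounded density.

\begin{Lemma}\label{lem:third}
Under weak tail dependence, $\|\T\q\|_3\leq\kappa\|\q\|_3+\sqrt{n/t_0}\,\|\q\|$ for all $\q\in\M$.
\end{Lemma}

\section{Directional Central Limit Theorem}

If $C$ is the independence copula, the marginals $\T^m\q$ are the laws of weighted sums of independent variables, with weights at most $\rho^m$ in modulus. They are asymptotically normal. The main result describes what happens for a general copula.

\begin{Theorem}[Directional Central Limit Theorem]\label{th:clt}
Let $C$ have full support and let $R$ be indecomposable. Exactly one of the following holds.
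\begin{enumerate}[(i)]
\item There is a unique $\q^*\in\M$ with $\T\q^*=\q^*$ and $\|\q^*\|=1$. Each of its marginals has support $\R$. For every nonzero $\q\in\M$,
\[
\T^m\q\tod a\,\q^*,\qquad\text{where}\quad a=\lim_m\langle\T^m\q,\q^*\rangle\in(0,\|\q\|\,].
\]
\item $\T^m\q\tod0$ for every $\q\in\M$.
\end{enumerate}
If $(C,R)$ has weak tail dependence, then (i) holds, $\|\q^*\|_3<\infty$, and $\T^m\q$ converges in norm to $\|\q\|\,\q^*$.
\end{Theorem}

In case (i) we call $\X^*=\q^*(\U)$ the \emph{canonical vector} of $(C,R)$. Up to scale, it is the only centered vector with finite variance and copula $C$ whose marginals are unchanged by $R$. This is the analogue of P\'olya's characterization of the normal law.

By (\ref{eq:energy}), two orbits of $\T$ never move apart. The proof rests on the following description of the orbits that never come closer.

\begin{Proposition}\label{prop:rigid}
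Let the copulas $C_m$ have full support and let the matrices $R_m$ be indecomposable, with entries bounded in modulus by a common $\rho<1$. Let $\p_0,\q_0\in\M$, $\p_{m+1}=\T_{C_m,R_m}\p_m$ and $\q_{m+1}=\T_{C_m,R_m}\q_m$. If $\|\p_m-\q_m\|$ does not depend on $m$, then $\p_0$ and $\q_0$ are linearly dependent.
\end{Proposition}

Neither hypothesis of Theorem \ref{th:clt} can simply be dropped. For $R=I$ every $\q$ is fixed. For the comonotonic copula and
\begin{equation}\label{eq:had}
R=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},
\end{equation}
the pair $(g\cos\frac\pi8,\,g\sin\frac\pi8)$ is fixed for every centered quantile function $g\in L^2$. Section 5 shows that case (ii) does occur.

\section{Regularity of the limit and speed of convergence}

In this section $R$ is indecomposable and $C$ has a density $c$ with
\begin{equation}\label{eq:bounded}
K^{-1}\leq c\leq K
\end{equation}
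for some constant $K$. The bivariate Frank copulas used in \cite{tll} satisfy this for every value of the parameter. Case (i) of Theorem \ref{th:clt} then applies.

\begin{Theorem}[Absolute Continuity]\label{th:ac}
Under (\ref{eq:bounded}), the vector $\X^*$ and its marginals have densities that are bounded away from zero on compact sets.
\end{Theorem}

Hence $\X^*$ satisfies the regularity conditions of \cite{tll}. Positivity of $c$ alone would not be enough. To see this, take $R$ as in (\ref{eq:had}). Choose a law with finite variance on the countable set $\mathbb{Q}(\sqrt2)^2$ that charges every point and is invariant under $R$ and $-I$. Its checkerboard copula has an almost everywhere positive density, while its marginals form a purely atomic fixed point. This explains why the proof contains an arithmetic step.

The density allows us to turn (\ref{eq:energy}) into a strict contraction near the limit.

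\begin{Proposition}\label{prop:gap}
Assume (\ref{eq:bounded}). For every $M$ there are $\varepsilon_0>0$ and $\theta_0<1$ such that
\[
\|\T(\q^*+\rr)-\q^*\|\leq\theta_0\|\rr\|
\]
whenever $\q^*+\rr\in\M$, $\langle\rr,\q^*\rangle=0$, $\|\rr\|\leq\varepsilon_0$ and $\|\rr\|_3\leq M\|\rr\|$.
\end{Proposition}

\begin{Theorem}[Geometric Convergence]\label{th:rate}
Under (\ref{eq:bounded}) there is $\theta<1$, depending only on $C$ and $R$, such that
\[
\big\|\T^m\q-\|\q\|\,\q^*\big\|_3=O(\theta^m)
\]
for every $\q\in\M$ with $\|\q\|_3<\infty$.
\end{Theorem}

After $m$ steps each marginal is built from at most $n^m$ initial risks. The error is thus a negative power of this number, as in the Berry--Esseen theorem.

\section{Directional \textit{VaR} and families of copulas}

Let $\X_m=(\T^m\q)(\U)$ be the vector of losses after $m$ steps.

\begin{Corollary}\label{cor:var}
In case (i) of Theorem \ref{th:clt}, for every nonzero $\q\in\M$, every unit vector $\mathbf{v}$ and every $0<\alpha<1$,
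\[
VaR^{\mathbf{v}}_\alpha(\X_m)\longrightarrow a\,VaR^{\mathbf{v}}_\alpha(\X^*),
\]
with $a=\|\q\|$ under weak tail dependence. Under the assumptions of Theorem \ref{th:rate}, the error is $O(\theta^{3m/4})$, uniformly in $\mathbf{v}$.
\end{Corollary}

In the limit, then, the copula and the rotation determine the \textit{VaR} at all levels and in all directions, up to one common factor. For elliptical copulas the limit can be identified.

\begin{Corollary}\label{cor:ell}
Let $C$ be the copula of a centered elliptical vector $\mathbf{Z}$ with finite variance and a positive density on $\R^n$. For every indecomposable $R$, case (i) holds and $\X^*$ has the law of $D\mathbf{Z}$ for a positive diagonal matrix $D$.
\end{Corollary}

So a nonsingular Gaussian copula produces normal marginals. A nonsingular Student copula with $\nu>2$ degrees of freedom produces Student marginals with the same $\nu$, even from bounded initial risks.

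The theorems also cover symmetric aggregation trees. Let $C$ be a bivariate copula with full support that is invariant under $u_1\mapsto1-u_1$ and under $u_2\mapsto1-u_2$. Let $S_0$ be symmetric with finite positive variance, and let $S_{m+1}$ be the sum of two copies of $S_m$ joined by $C$. The sum and the difference of these copies have the same symmetric law. With $R$ as in (\ref{eq:had}), both marginals after $m$ steps are therefore the law of $2^{-m/2}S_m$. Hence $2^{-m/2}S_m$ converges in distribution, and up to scale the limit does not depend on $S_0$. We give three examples.

\begin{enumerate}[(i)]
\item \textbf{Student copula.} With zero correlation and $\nu>2$, the limit is a positive multiple of a Student variable.

\item \textbf{A bounded density.} For $c=1+\frac12\cos(2\pi u_1)\cos(2\pi u_2)$, the limit is absolutely continuous and has the variance of $S_0$. It is not normal. For standard normal marginals, equality of fourth moments would require $\E[X_1^2X_2^2]=1$, whereas $\E[X_1^2X_2^2]=1+\frac12(\E[X_1^2\cos2\pi U_1])^2>1$.

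\item \textbf{Strong tail dependence.} Mix the comonotonic, countermonotonic and independence copulas with weights $0.3$, $0.3$ and $0.4$. Then $\E|S_{m+1}|\leq1.4\,\E|S_m|$. Since $1.4<\sqrt2$, case (ii) of Theorem \ref{th:clt} holds: all the variance escapes into the tails.
\end{enumerate}

\section{Robustness}

A manager may wish to use a different direction and a different copula at every step. There is then no reason to expect a limit, but errors in the shape of the initial marginals still disappear.

\begin{Theorem}[Invariance Principle]\label{th:robust}
Let $\mathcal{A}$ be a compact set of pairs $(C,R)$, with the uniform topology on copulas. Assume that in each pair $C$ has full support and $R$ is indecomposable, and that all pairs satisfy Definition \ref{def:tail} with the same $t_0$ and $\ell$. Take any sequence $(C_m,R_m)$ in $\mathcal{A}$, and define $\p_m,\q_m$ as in Proposition \ref{prop:rigid}. If $\|\p_0\|=\|\q_0\|$, then
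\[
\|\p_m-\q_m\|\longrightarrow0 .
\]
\end{Theorem}

For instance, let $\X$ be centered, with finite variance and a positive density, and let $R$ be indecomposable. Suppose that the copulas $C$ of $\X$ and $\tilde C$ of $R\X$ have no tail dependence. If $(C,R)$ and $(\tilde C,R')$ are used alternately, the marginals of $\X$ and $R\X$ form a periodic orbit. This orbit attracts every start with the same total variance.

\section{Conclusions}

We have shown that the universality in the central limit theorem survives when independence is replaced by a copula with full support and summation by an indecomposable rotation. Under weak tail dependence the copula has canonical marginals, unique up to scale, which attract all centered marginals with finite variance and determine the limiting directional \textit{VaR}. Under (\ref{eq:bounded}) they have densities, and they are reached at a geometric rate from any start with finite third moments.

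Some questions remain open. Under strong tail dependence, for example for Clayton copulas with a large parameter, we prove convergence but have no general criterion that separates cases (i) and (ii). We do not know whether $a<\|\q\|$ can occur in case (i). Finally, the rate $\theta$ comes from a compactness argument and is not explicit.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:matrix}}]
The matrix $R$ maps $\R^I$ injectively into $\R^{N(I)}$, and not onto it if $0<|I|<n$. So $|N(I)|>|I|$, and $n-1$ applications of $N$ to a single index give all indices. This proves (i). Applying (i) to one column of $R$, and of the indecomposable matrix $R'$, gives (ii). For (iii), note that $|N(I)|+|N(I^c)|>n$.

If $R_{\mathbf{u}}$ maps $\R^I$ onto $\R^J$, it maps the projection of $\mathbf{u}$ on $\R^I$ to the projection of $\mathbf{e}$ on $\R^J$. Then $\sum_{i\in I}u_i^2=|J|/n=|I|/n$.
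\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:energy}}]
(i) Homogeneity is clear. The integrand in (\ref{eq:delta}) equals $\min\{F_A(s),F_B(t)\}-F_{A,B}(s,t)$. Hoeffding's identity $\mathrm{Cov}(A,B)=\iint(F_{A,B}-F_AF_B)$ therefore gives
\[
\delta(A,B)=\int_0^1F_A^{-1}F_B^{-1}-\E[AB].
\]
Sum this over the coordinates and use $\E[(R\,\p(\U))'R\,\q(\U)]=\langle\p,\q\rangle$. This yields the first identity in (\ref{eq:energy}). The other two claims follow because $\Delta(\q,\q)=0$.

(ii) Monotonicity gives $|q_i(u)|\leq\|\q\|/\sqrt{\min(u,1-u)}$. Apply Helly's selection theorem and uniform integrability.

(iii) Let $(C_k,R_k)\to(C,R)$ and $\q^k\tod\q$. Choose $\U^k\to\U$ almost surely, with distributions $C_k$ and $C$. Almost surely each $U_i$ is a continuity point of $q_i$, so monotonicity gives $R_k\q^k(\U^k)\to R\,\q(\U)$ almost surely. This proves the continuity. Lower semicontinuity follows from Fatou's lemma in (\ref{eq:delta}).
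\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:third}}]
Let $s(\mathbf{x})$ be the second largest of the numbers $|x_i|$, and let $|\cdot|_3$ be the $\ell^3$ norm. Split $\mathbf{x}$ into its coordinate of largest modulus and the rest. We have $\sum_j|R_{ji}|^3\leq\rho$, and the rest has Euclidean norm at most $\sqrt n\,s(\mathbf{x})$. Hence
\begin{equation}\label{eq:point}
|R\mathbf{x}|_3\leq\rho^{1/3}|\mathbf{x}|_3+\sqrt n\,s(\mathbf{x}).
\end{equation}
Let $\X=\q(\U)$ and $r>r_0:=\|\q\|/\sqrt{t_0}$. Then $t:=\sum_i\Prob[|X_i|>r]\leq t_0$, and $|X_i|>r$ implies $U_i\in J_t$. Therefore $\Prob[s(\X)>r]\leq\ell\sum_i\Prob[|X_i|>r]$. Integration gives $\E[s(\X)^3]\leq r_0^3+\ell\|\q\|_3^3$. Now apply Minkowski's inequality to (\ref{eq:point}).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:rigid}}]
Let $\Gamma_i^m\subset\R^2$ be the support of $(p_{m,i}(V),q_{m,i}(V))$, with $V$ uniform on $(0,1)$. Let $\Lambda_i^m=\Gamma_i^m-\Gamma_i^m$ be its set of chords. This set is symmetric and contains $0$. It contains no point $(x,y)$ with $xy<0$, because both functions are nondecreasing.

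Take points $z_i\in\Gamma_i^m$. The values of $V$ that are mapped into a small square around $z_i$ form an interval of positive length. As $C_m$ has full support, $\sum_i[R_m]_{ji}z_i$ lies in the support of the pair $([R_m\p_m(\U)]_j,[R_m\q_m(\U)]_j)$. By (\ref{eq:energy}) and the hypothesis, this pair is comonotonic, so its support is $\Gamma_j^{m+1}$. In terms of Minkowski sums,
\begin{equation}\label{eq:sumset}
\Gamma_j^{m+1}\supseteq\sum_i[R_m]_{ji}\Gamma_i^m,\qquad
\Lambda_j^{m+1}\supseteq\sum_i[R_m]_{ji}\Lambda_i^m .
\end{equation}

Suppose that $\bigcup_i\Lambda_i^0$ contains linearly independent vectors $\xi$ and $\zeta$. By (\ref{eq:sumset}) and Lemma \ref{lem:matrix}(i), every $\Lambda_i^{n}$ contains $s_i\xi$ and $t_i\zeta$ for some $s_i,t_i>0$. Iterating $l$ more times gives
\[
\Lambda_1^{n+l}\supseteq\sum_\omega w_\omega\Lambda^{n}_{i(\omega)} .
\]
Here $\omega$ runs over the paths of length $l$ that end at $1$, $i(\omega)$ is the starting index, and $w_\omega$ is the product of the matrix entries along the path. The rows are unit vectors, so $\sum_\omega w_\omega^2=1$. Consequently
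\begin{equation}\label{eq:weights}
\max_\omega|w_\omega|\leq\rho^l,\qquad\sum_\omega|w_\omega|\geq\rho^{-l}.
\end{equation}

Divide the paths into two groups, each with $\sum|w_\omega|\geq\rho^{-l}/2-1$. Write $(1,-1)=x\xi+y\zeta$. For large $l$, a partial sum of the numbers $|w_\omega|s_{i(\omega)}$ over the first group is within $O(\rho^l)$ of $|x|$. Likewise, a partial sum of the numbers $|w_\omega|t_{i(\omega)}$ over the second group is within $O(\rho^l)$ of $|y|$. Choose the signs of the chords accordingly, and use the chord $0$ on the remaining paths. We obtain a point of $\Lambda_1^{n+l}$ within $O(\rho^l)$ of $(1,-1)$, which is impossible for large $l$.

Hence all chords of all the sets $\Gamma_i^0$ are parallel to one vector. Since the marginals are centered, these sets lie on one line through the origin.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:clt}}]
We will use that two linearly dependent elements of $\M$ with the same norm are equal, because $\M\cap(-\M)=\{0\}$.

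\emph{Limit points are fixed.} Put $\q_m=\T^m\q$. By (\ref{eq:energy}), $\langle\q_m,\q_{m+1}\rangle$ is nondecreasing and at most $\|\q\|^2$. Its increments $\Delta(\q_m,\q_{m+1})$ therefore tend to zero. Let $\q_{m_k}\tod\bar\q$. By Lemma \ref{lem:energy}(iii), $\q_{m_k+l}\tod\T^l\bar\q$ and
\[
\Delta(\T^l\bar\q,\T^{l+1}\bar\q)=0\qquad\text{for all }l\geq0 .
\]
Proposition \ref{prop:rigid} shows that $\bar\q$ and $\T\bar\q$ are linearly dependent. They have the same norm, so $\T\bar\q=\bar\q$. If $0$ is the only fixed point, Lemma \ref{lem:energy}(ii) now gives case (ii).

\emph{Uniqueness and support.} Otherwise there is a fixed point $\q^*$ of norm one, and (ii) fails. By Proposition \ref{prop:rigid}, every fixed point is a nonnegative multiple of $\q^*$. Let $\Sigma_i$ be the supports of its marginals. As in (\ref{eq:sumset}), $\Sigma_j\supseteq\sum_iR_{ji}\Sigma_i$. One of these sets has more than one point, so all do, by strong connectivity. The marginals are centered, so each $\Sigma_i$ contains a negative and a positive point.

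Now $\Sigma_j\supseteq\sum_\omega w_\omega\Sigma_{i(\omega)}$, with weights as in (\ref{eq:weights}). Each summand contains a negative and a positive number of order $|w_\omega|$. Start with all the negative choices and switch them one at a time. The resulting points of $\Sigma_j$ run from below $-c_0\rho^{-l}$ to above $c_0\rho^{-l}$, for a fixed $c_0>0$, in steps of size $O(\rho^l)$. Since $\Sigma_j$ is closed, it equals $\R$.

\emph{Convergence.} The sequence $\langle\q_m,\q^*\rangle$ is nondecreasing, with a limit $a\leq\|\q\|$. For $\q\neq0$ its first term is positive, since two nonconstant nondecreasing functions have positive covariance. Every limit point of $(\q_m)$ is a multiple of $\q^*$, and weak convergence in $L^2$ identifies the multiple as $a$. This proves (i).

\emph{Weak tail dependence.} If $\q\neq0$ is bounded, then $\sup_m\|\q_m\|_3<\infty$ by Lemma \ref{lem:third}. The convergence then holds in norm, and the limit has norm $\|\q\|$ and finite third moments. So (i) holds with $a=\|\q\|$. For general $\q$ and bounded $\p\in\M$, (\ref{eq:energy}) gives
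\[
\limsup_m\big\|\T^m\q-\|\q\|\,\q^*\big\|\leq2\|\q-\p\|,
\]
and bounded elements are dense in $\M$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:ac}}]
Write $\X=\X^*$ and $\mathbf{Y}=R\X$. Let $\mu$ be the law of $\X$, let $\mu_i$ be the common law of $X_i$ and $Y_i$, and let $\pi=\bigotimes_i\mu_i$. By (\ref{eq:bounded}),
\begin{equation}\label{eq:compare}
K^{-1}\pi\leq\mu\leq K\pi .
\end{equation}

\emph{Step 1: an entropy bound.} Let $H_l(\mathbf{Z})$ be the Shannon entropy of the dyadic cube of side $2^{-l}$ that contains $\mathbf{Z}$. It is finite for square integrable $\mathbf{Z}$. A fixed invertible linear map changes it by $O(1)$, uniformly in $l$, because each cell of either partition meets a bounded number of cells of the other. By (\ref{eq:compare}), $0\leq\sum_iH_l(X_i)-H_l(\X)\leq\log K$.

For $i\to j$, let $\mathbf{Z}$ be obtained from $\X$ by replacing $X_i$ with $Y_j$. This is an invertible linear image of $\X$, so
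\[
0\leq\sum_kH_l(Z_k)-H_l(\mathbf{Z})=H_l(X_j)-H_l(X_i)+O(1).
\]
Every edge $i\to j$ lies on a cycle, along which the right-hand sides add up to $O(1)$. Hence the middle expression is bounded in $l$. It is the relative entropy, on the dyadic partition, of the law of $\mathbf{Z}$ with respect to the product of its marginals. The likelihood ratios thus form a martingale bounded in $L\log L$, and the law of $\mathbf{Z}$ is absolutely continuous with respect to that product. By (\ref{eq:compare}), the same is true of the image of $\pi$ under the linear map. Disintegrating this image, we find that
\begin{equation}\label{eq:translates}
\text{the law of}\quad R_{ji}X_i+\sum_{k\neq i}R_{jk}x_k\quad\text{is absolutely continuous with respect to }\mu_j
\end{equation}
for $\bigotimes_{k\neq i}\mu_k$-almost all $(x_k)_{k\neq i}$.

\emph{Step 2: each $\mu_i$ is absolutely continuous or purely atomic.} The argument is modeled on Weil's converse to Haar's theorem \cite{weil}. Given $i$, choose $j$ and $k\neq i$ with $R_{ji}R_{jk}\neq0$. Let $\nu_1$ and $\nu_2$ be the laws of $R_{ji}X_i$ and $R_{jk}X_k$, and put
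\[
d_h(t)=\sup_A|\nu_h(A+t)-\nu_h(A)|,\qquad h=1,2.
\]
These functions are even, subadditive and lower semicontinuous. We regard $d_h(t-t')$ as a distance on $\R$. The space $L^1(\mu_j)$ is separable. So (\ref{eq:translates}) and Fubini's theorem show that $\nu_2$ is carried by a $d_1$-separable set. Symmetrically, $\nu_1$ is carried by a $d_2$-separable set.

For $\eta>0$, choose a finite union $F$ of closed $d_1$-balls of radius $\eta$ with $\nu_2(F)>3/4$. If $d_2(t)\leq1/2$, then $\nu_2(F+t)>1/4$, so $t\in F-F$. Thus $\{d_2\leq1/2\}$ is totally bounded for $d_1$. It follows that
\begin{equation}\label{eq:weil}
t_l\to0\ \text{ and }\ d_2(t_l)\leq1/2\qquad\Longrightarrow\qquad d_1(t_l)\to0 .
\end{equation}
Indeed, the translates of $\nu_1$ by $t_l$ are relatively compact in total variation and converge weakly to $\nu_1$. The same implication with the indices exchanged then gives $d_2(t_l)\to0$ as well. Hence there is $r>0$ such that $d_2$ takes no value in $(1/4,1/2]$ on $[-r,r]$.

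Suppose that there are arbitrarily small $t\neq0$ with $d_2(t)\leq1/4$. By subadditivity and induction, $d_2\leq1/4$ at all integer multiples of such a $t$ in $[-r,r]$. By lower semicontinuity, $d_2\leq1/4$ on the whole interval. Then (\ref{eq:weil}) gives $d_1(t)\to0$ as $t\to0$. So $\nu_1$ is the limit in total variation of its convolutions with uniform laws, and it is absolutely continuous.

In the opposite case, every $d_2$-ball of radius $1/8$ is a discrete subset of $\R$. Then $d_2$-separable sets are countable and $\nu_1$ is purely atomic.

If $\mu_i$ is absolutely continuous and $i\to j$, then so is $\mu_j$, by (\ref{eq:compare}). It remains to exclude the case in which all the $\mu_i$ are purely atomic.

\emph{Step 3: the atomic case is impossible.} Fix a cycle of length $p$ through the index $1$, and let $\gamma$ be the product of the entries along it. Then $0<|\gamma|<1$. There is an absolute value $|\cdot|_*$ on the field $\R$ with $|\gamma|_*>1$, a device familiar from \cite{tits}. If $\gamma$ is transcendental, use an automorphism of $\mathbb{C}$ that sends $\gamma$ to a transcendental number of modulus greater than one. If $\gamma$ is algebraic, the product formula provides such an absolute value on $\mathbb{Q}(\gamma)$, and it extends to $\R$. No measurability problem arises, because $\X$ takes countably many values.

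Put $\tau_i(t)=\Prob[|X_i|_*>t]$ and $\tau=\tau_1$. These functions tend to zero. They are also positive. Indeed, by (\ref{eq:compare}), a difference of two atoms of $\mu_i$, multiplied by $R_{ji}$, is a difference of two atoms of $\mu_j$. Going around the cycle and using strong connectivity, we see that the atoms of every $\mu_i$ are unbounded for $|\cdot|_*$.

Choose $0<\eta<1$ with $\beta:=(1+\eta)^p/|\gamma|_*<1$. For $i\to j$ let $\beta_{ji}=(1+\eta)/|R_{ji}|_*$. Fix the other coordinates at atoms and use the lower bound in (\ref{eq:compare}). For some $c_1>0$ and all large $t$ this gives
\begin{equation}\label{eq:tails}
\tau_j(t)\geq c_1\,\tau_i(\beta_{ji}t).
\end{equation}
Along the cycle, $\tau(t)\geq c_1^p\,\tau(\beta t)$. Together with monotonicity, (\ref{eq:tails}) and strong connectivity, this shows that $\tau_i(st)/\tau(t)$ stays bounded away from zero and infinity as $t\to\infty$, for every $i$ and every fixed $s>0$.

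Now fix $j$. For each $i$ with $i\to j$, consider the event
\[
|R_{ji}X_i|_*>(1+\eta)t,\qquad|R_{jk}X_k|_*\leq\eta t/n\quad\text{for all }k\neq i .
\]
These events are disjoint, and each implies $|Y_j|_*>t$. The upper bound in (\ref{eq:compare}) yields
\[
\tau_j(t)\geq\sum_{i:\,i\to j}\tau_i(\beta_{ji}t)-O(\tau(t)^2).
\]
The sum has at least two terms, each of order $\tau(t)$, and any one of them absorbs the error. So (\ref{eq:tails}) holds for large $t$ with $c_1=1$. Then $\tau(t)\geq\tau(\beta t)>0$ for all large $t$, which contradicts $\tau(t)\to0$.

\emph{Step 4: lower bounds.} By (\ref{eq:compare}), $K\mu_j$ dominates the convolution of the laws of the variables $R_{ji}X_i$. At least two of these laws have densities, and the convolution of two densities dominates a nonzero nonnegative continuous function. So the density of each $\mu_j$ is bounded away from zero on some open interval. Use the domination once more, convolving such an interval with a law whose support is $\R$. This bounds the density of $\mu_j$ away from zero on every compact set. The claim for $\mu$ follows from (\ref{eq:compare}).
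\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:gap}}]
We keep the notation $\X$, $\mathbf{Y}$, $\mu_i$. The $\mu_i$ are continuous, so functions of $U_i$ may be regarded as functions of $X_i$. Suppose that the statement fails. By (\ref{eq:energy}), there are $\varepsilon_l\to0$ and centered $\mathbf{h}^l$, orthogonal to $\q^*$, with $\|\mathbf{h}^l\|=1$ and $\|\mathbf{h}^l\|_3\leq M$, such that for every $j$
\begin{equation}\label{eq:small}
\delta(Y_j,Y_j+\varepsilon_lD^l_j)=o(\varepsilon_l^2),\qquad D_j^l=\sum_iR_{ji}h_i^l(X_i).
\end{equation}

\emph{Step 1: $\E[\mathrm{Var}(D_j^l\mid Y_j)]\to0$.} We drop the indices. Let $f$ be the density of $Y$, and fix $\eta,L>0$. For $|y|\leq L$ put
\[
g_z(y)=\min\big\{L,\ f(y)\Prob[D>z+\eta\mid Y=y],\ f(y)\Prob[D\leq z-\eta\mid Y=y]\big\},
\]
and put $g_z=0$ elsewhere. Let $b=\eta\varepsilon$. At $t=s+\varepsilon z$, the integrand that defines $\delta(Y,Y+\varepsilon D)$ is at least
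\[
\min\Big\{\int_{s-b}^sg_z,\ \int_s^{s+b}g_z\Big\}.
\]
For small $\varepsilon$, cover $[-L,L]$ by at most $3L/b$ disjoint intervals of length $b$. Consider one on which $g_z$ has mass $w$. Since $g_z\leq L$, the points $s$ that leave mass at least $w/3$ on each side within this interval form a set of length at least $w/(3L)$. The interval therefore contributes at least $w^2/(9L)$ to the integral in $s$. Summing with the Cauchy--Schwarz inequality and integrating in $t$, we get
\[
\delta(Y,Y+\varepsilon D)\geq\frac{\eta\,\varepsilon^2}{27L^2}\int\Big(\int g_z(y)\,dy\Big)^2dz .
\]
By (\ref{eq:small}), $\int_{-L}^L\int g_z(y)\,dy\,dz\to0$. Let $\tilde D$ be a conditionally independent copy of $D$ given $Y$. The last double integral is at least
\[
\eta\,\Prob\big[D-\tilde D>3\eta,\ \max\{|Y|,f(Y),|D|,|\tilde D|\}\leq L\big].
\]
The variables $D$ are bounded in $L^3$, and $\eta$ and $L$ are arbitrary. So $D-\tilde D\to0$ in probability and then in $L^2$, as claimed.

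\emph{Step 2: passage to the limit.} Along a subsequence, $\mathbf{h}^l\to\mathbf{h}$ weakly in $L^3$. The limit is centered and orthogonal to $\q^*$, and $\|\mathbf{h}\|\leq1$. By Theorem \ref{th:ac} and Lemma \ref{lem:matrix}(ii), the pair $(X_i,Y_j)$ has a density $\psi$ with respect to $\mu_i\otimes\mu_j$. Thus
\[
\E[(h_i^l-h_i)(X_i)\mid Y_j=y]=\int(h_i^l-h_i)(x)\,\psi(x,y)\,\mu_i(dx).
\]
The part of the integral over $\{\psi\leq L\}$ tends to zero pointwise and boundedly. By H\"older's inequality, the rest has $L^1$ norm at most $2M\,\Prob[\psi(X_i,Y_j)>L]^{2/3}$. So the conditional expectation tends to zero in $L^1$. It is bounded in $L^3$, and hence it tends to zero in $L^2$.

Let $D_j=\sum_iR_{ji}h_i(X_i)$. Since $\sum_j\E[(D^l_j)^2]=1$, Step 1 gives
\[
1=\sum_j\E\big[\E[D_j\mid Y_j]^2\big]\leq\sum_j\E[D_j^2]=\|\mathbf{h}\|^2\leq1 .
\]
Therefore $\|\mathbf{h}\|=1$, and each $D_j$ is a function of $Y_j$.

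\emph{Step 3: a functional equation.} By Theorem \ref{th:ac}, the $h_i$ are locally integrable, and $\sum_iR_{ji}h_i(x_i)$ is a function of $[R\mathbf{x}]_j$ for Lebesgue-almost all $\mathbf{x}$. Applying $R_{jk}\partial_i-R_{ji}\partial_k$ in the sense of distributions gives
\[
R_{ji}R_{jk}\big(h_i'(x_i)-h_k'(x_k)\big)=0 .
\]
If $i\neq k$ and $R_{ji}R_{jk}\neq0$, the two derivatives must equal the same constant. By Lemma \ref{lem:matrix}(iii), all the $h_i$ are affine with a common slope. They are centered, so $\mathbf{h}$ is a multiple of $\q^*$. This contradicts $\|\mathbf{h}\|=1$ and $\langle\mathbf{h},\q^*\rangle=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:rate}}]
We combine two norms, in the manner of Doeblin and Fortet \cite{df}. The comonotonic coupling minimizes $\E|A-B|^3$ for given marginals. Apply (\ref{eq:point}) to $(\p-\q)(\U)$, and use $s(\mathbf{x})^3\leq\sum_{i\neq k}x_i^2|x_k|$ together with $c\leq K$. For a constant $B_0$ this gives
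\begin{equation}\label{eq:df}
\|\T\p-\T\q\|_3\leq\kappa_0\|\p-\q\|_3+B_0\|\p-\q\|,\qquad\kappa_0=\rho^{1/3}.
\end{equation}

We may assume that $\|\q\|=1$. Write $\T^m\q=a_m\q^*+\rr_m$ with $\rr_m$ orthogonal to $\q^*$, and put $x_m=\|\rr_m\|$ and $y_m=\|\rr_m\|_3$. By Theorem \ref{th:clt}, $a_m>0$, $a_m\to1$ and $x_m\to0$. The vector $\rr_{m+1}$ is the component of $\T^{m+1}\q-\T(a_m\q^*)$ orthogonal to $\q^*$. Hence (\ref{eq:energy}) and (\ref{eq:df}) give
\[
x_{m+1}\leq x_m,\qquad y_{m+1}\leq\kappa_0y_m+Bx_m,\qquad B=B_0+\|\q^*\|_3 .
\]
Take $M=2B/(1-\kappa_0)$, and let $\theta_0$ be given by Proposition \ref{prop:gap}. Put $\eta=(1-\theta_0)/(2B)$ and $W_m=x_m+\eta y_m$, and let $m$ be large.

If $y_m\leq Mx_m$, the proposition applied to $\rr_m/a_m$ gives $x_{m+1}\leq\theta_0x_m$. Then
\[
W_{m+1}\leq\tfrac{1+\theta_0}2\,x_m+\kappa_0\eta y_m .
\]
If $y_m>Mx_m$, then $y_{m+1}\leq\frac{1+\kappa_0}2y_m$, and
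\[
W_{m+1}\leq W_m-\tfrac{1-\kappa_0}2\,\eta y_m\leq\Big(1-\tfrac{1-\kappa_0}2\cdot\tfrac{\eta M}{1+\eta M}\Big)W_m .
\]
In both cases $W_{m+1}\leq\theta W_m$, for some $\theta<1$ that depends only on $C$ and $R$. Since $0\leq1-a_m\leq1-a_m^2=x_m^2$, the result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:var}}]
By homogeneity we may take $a=1$. Then $\X_m\to\X^*$ almost surely. The support of $\X^*$ is $\R^n$, so $G_{\mathbf{v}}(\X^*)$ has a strictly increasing distribution function. The quantiles in Definition \ref{def:var} therefore converge.

For the rate, let $\lambda$ be the $(1-\alpha)$-quantile of $G_{\mathbf{v}}(\X^*)$; it is bounded in $\mathbf{v}$. By Theorem \ref{th:ac}, there is $c_2>0$, independent of $\mathbf{v}$, such that $G_{\mathbf{v}}(\X^*)$ falls in each of $(\lambda-\eta,\lambda)$ and $(\lambda,\lambda+\eta)$ with probability at least $c_2\eta$, for $0<\eta\leq1$. The function $G_{\mathbf{v}}$ is $\sqrt n$-Lipschitz, so Theorem \ref{th:rate} gives
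\[
\Prob[\,|G_{\mathbf{v}}(\X_m)-G_{\mathbf{v}}(\X^*)|>\eta\,]=O(\theta^{3m}\eta^{-3}).
\]
This is smaller than $c_2\eta$ when $\eta$ is a large multiple of $\theta^{3m/4}$. The two quantiles then differ by at most $2\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:ell}}]
Scale $\mathbf{Z}$ to have unit variances. Let $P$ be its correlation matrix and $g$ its common marginal quantile function. For $D=\mathrm{diag}(\sigma_i)$ with $\sigma_i\geq0$, the map $\T$ sends $(\sigma_ig)_i$ to $(\tilde\sigma_jg)_j$, where $\tilde\sigma_j^2=[RDPDR']_{jj}$. This defines a continuous map of $\{\sigma\geq0:\sum_i\sigma_i^2=1\}$ into itself, which has a fixed point by Brouwer's theorem. So case (i) holds, and its statement about supports shows that all the $\sigma_i$ are positive.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:robust}}]
By (\ref{eq:energy}) and approximation, it suffices to treat bounded $\p_0,\q_0$ of equal norm. By compactness, the constants $\rho$ and $\kappa$ stay away from $1$ on $\mathcal{A}$. Lemma \ref{lem:third} then shows that both orbits are bounded in $\|\cdot\|_3$. The distance $\|\p_m-\q_m\|$ is nonincreasing, with some limit $d$.

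Choose $m_k\to\infty$ such that $\p_{m_k}\to\bar\p$ and $\q_{m_k}\to\bar\q$ in norm, and such that $(C_{m_k+l},R_{m_k+l})$ converges in $\mathcal{A}$ for every $l$. By Lemma \ref{lem:energy}, $\p_{m_k+l}$ and $\q_{m_k+l}$ converge in norm to the $l$-th terms of the orbits of $\bar\p$ and $\bar\q$ under the limiting sequence of pairs. These two orbits therefore stay at distance $d$. By Proposition \ref{prop:rigid}, $\bar\p$ and $\bar\q$ are linearly dependent. They have the same norm, so they are equal and $d=0$.
\end{proof}

\end{document}
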